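# The Number of Matrix-Vector Products Needed to Find a Positive Semidefinite Interval

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $C$ be a symmetric matrix with eigenvalues in $[1,\kappa]$, $\kappa\ge2$, that is available only through matrix-vector products. Let $E$ be a known symmetric matrix of rank $k$. The values of $t$ for which $C+tE$ is positive semidefinite form an interval, and matching lower and upper bounds are given for the cost of finding it. Arithmetic is exact, and the worst case is taken over $C$, $E$, and their order. For relative error $\epsilon$, the best deterministic method uses $(k/\ell)[\log(1/\epsilon)+O(1)]$ products, where $\ell=2\log[(\sqrt\kappa+1)/(\sqrt\kappa-1)]$. When $k\le2$ and $k$ divides the number of products, the least deterministic error is found exactly. For mean relative error $\epsilon$ and $k\le\epsilon^{-1/2}$, the best randomized method uses $(k/\ell)[\log(1/(k^2\epsilon))+O(\log\log(1/\epsilon))]$ products. For a single endpoint, with $\kappa$ and $k$ fixed and $\epsilon\to0$, only the eigenvalues of $E$ of one sign contribute to the leading term.

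## 1. INTRODUCTION

Let $C$ and $E$ be symmetric $(n,n)$-matrices. Suppose that $E$ has $p$ positive and $q$ negative eigenvalues, with $k=p+q\ge1$, and call $C$ *admissible* if $I\preceq C\preceq\kappa I$. For admissible $C$ there are $\underline t<0<\bar t$, one of which may be infinite, such that

$$C(t)=C+tE$$

is positive semidefinite exactly when $t\in[\underline t,\bar t]$.

Caron and Gould [1] met this interval in parametric quadratic programming. For $E=uu'+\lambda vv'$, $\lambda=0,\pm1$, they expressed its endpoints through the solutions of $Cx=u$ and $Cy=v$. The same approach in rank $k$ solves $k$ systems in order to produce at most two numbers. The question studied here is how much of that work can be avoided when $C$ is too large to factor.

A *method* is given $E$ and $\kappa$. It forms at most $T$ products of $C$ with adaptively chosen vectors and then estimates the endpoints. Arithmetic is exact, and all other operations are free. The *error* is the largest relative error in a finite endpoint. Let $T_{\rm det}(\epsilon)$ be the least $T$ for which a deterministic method has error at most $\epsilon$ for all $n$, all admissible $C$, and all $E$ with the given $p$ and $q$. Define $T_{\rm ran}(\epsilon)$ in the same way for the mean error of a randomized method. Throughout, $\kappa\ge2$, $0<\epsilon\le1/16$, and

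$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \ell=2\log\frac1\rho,\qquad\text{so that}\quad \frac4{\sqrt\kappa}\le\ell\le\frac5{\sqrt\kappa}.$$

Implied constants are absolute unless a subscript indicates otherwise. Three results are proved.

**(A)** *For deterministic methods,*

$$T_{\rm det}(\epsilon)=\frac k\ell\Big[\log\frac1\epsilon+O(1)\Big].$$

*If $k\le2$ and $k$ divides $T$, the least worst-case error is exactly $\operatorname{sech}[(T/k+\frac12)\ell]$.*

**(B)** *For randomized methods, if $k\le\epsilon^{-1/2}$,*

$$T_{\rm ran}(\epsilon)=\frac k\ell\Big[\log\frac1{k^2\epsilon}+O\Big(\log\log\frac1\epsilon\Big)\Big].$$

**(C)** *Fix $\kappa$ and $q\ge1$. If only $\bar t$ is wanted, the cost is $(1+o(1))(q/\ell)\log(1/\epsilon)$ as $\epsilon\to0$, for both kinds of method and uniformly in $p$.*

By (A), no deterministic method improves on the approach of [1] with Chebyshev approximation to $C^{-1}$ in the leading term. By (B), randomization does not change that term in fixed rank. When $k=\lfloor\epsilon^{-\alpha}\rfloor$ with $0\le\alpha\le\frac12$, it saves asymptotically the fraction $2\alpha$ of the products, and no more. By (C), the two rank-two cases of [1] differ: a finite endpoint costs twice as much for $uu'+vv'$ as for $uu'-vv'$.

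Lower bounds for one linear system go back to Nemirovsky and Yudin [2]. For $k=1$, (A) is essentially classical, being a combination of their adversary technique with Gauss-Radau quadrature [3]. Dereziński, Epperly, and Meyer [4], extending Chewi et al. [5], showed that randomized methods need order $\sqrt\kappa\log(1/\epsilon)$ products for one positive definite system; see also Shamir [6]. Simchowitz, El Alaoui, and Recht [7] proved a bound proportional to $k$ for computing $k$ eigenvectors. Braverman, Hazan, Simchowitz, and Woodworth [8] showed that order $k$ products are needed to find an extreme eigenvalue of a $(k,k)$-matrix to accuracy of order $k^{-2}$.

Those results do not show that the factors $k$, $\sqrt\kappa$, and the logarithm of the accuracy multiply for a scalar output. Nor can this be inferred from the cost of solving the systems, since (B) and (C) exhibit savings. The proofs below borrow the adversary from [2], a determinant as a measure of progress from [7], and the elimination of a Wishart matrix from [8].

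Section 2 collects the tools. The lower bounds are derived in Section 3, and Section 4 describes methods that attain them.

## 2. BACKGROUND AND PRELIMINARY RESULTS

The first four lemmas are known and are stated without proof. Lemma 2.1 is the Schur complement criterion, and Lemma 2.2 is the usual Chebyshev estimate. Lemma 2.3 is due to Kuczyński and Woźniakowski [9], and Lemma 2.4 is in Muirhead [10, Chapter 3].

**LEMMA 2.1.** *Let $C$ be positive definite and $E=UJU'$, where $U'U=I$ and $J$ is a nonsingular symmetric $(k,k)$-matrix. Put $S=(U'C^{-1}U)^{-1}$. Then $C+tE\succeq0$ if and only if $S+tJ\succeq0$.*

It follows that the moduli of the finite endpoints are nondecreasing, concave, and homogeneous of degree one as functions of $S$. The same holds for the *radius*

$$r(S)=\min(-\underline t,\bar t)=\max\{t:\ \pm tJ\preceq S\}.$$

**LEMMA 2.2.** *For $j\ge1$ there is a polynomial $\psi_j$ of degree $j-1$ such that $|1-y\psi_j(y)|\le\operatorname{sech}(j\ell/2)\le2\rho^j$ on $[1,\kappa]$.*

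**LEMMA 2.3.** *Let $k\ge8$ and $j\ge4$. From a uniformly random unit vector, $j$ Lanczos steps estimate the largest eigenvalue of a positive definite $(k,k)$-matrix with mean relative error $O(j^{-2}\log^2k)$.*

Let $\mathcal W(N,m)$ denote the law of $XX'$, where $X$ is an $(N,N+m)$-matrix of independent standard normal variables.

**LEMMA 2.4.** *Let $W\sim\mathcal W(N,m)$.*

*(i) The law of $W$ is orthogonally invariant, and*

$$W=\begin{bmatrix}a&\sqrt a\,g'\\ \sqrt a\,g&gg'+W_1\end{bmatrix},$$

*where $a\sim\chi^2_{N+m}$, the standard normal vector $g$, and $W_1\sim\mathcal W(N-1,m)$ are independent.*

*(ii) Let $R$ be a fixed $(N,k)$-matrix of rank $k$, and let $P=R'R$. Then $R'W^{-1}R=P^{1/2}ZP^{1/2}$ with $Z^{-1}\sim\mathcal W(k,m)$. On the positive definite matrices, $Z$ has density*

$$\varphi(Z)\propto(\det Z)^{-\nu/2}\exp(-\tfrac12\operatorname{tr}Z^{-1}),\qquad \nu=m+2k+1.$$

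*(iii) The eigenvalues of $W$ have density proportional to $\prod_i\lambda_i^{(m-1)/2}e^{-\lambda_i/2}\prod_{i<j}|\lambda_i-\lambda_j|$.*

The probability in the next lemma does not depend on $N$. This is what makes (B) uniform in $\kappa$.

**LEMMA 2.5.** *Let $W\sim\mathcal W(N,m)$, $m\ge3$, and $0<\delta<1$. With probability at least $1-2/(\delta^2m)$, every eigenvalue $\lambda$ of $W$ satisfies*

$$(1-\delta)(\sqrt{N+m}-\sqrt N)\le\sqrt\lambda\le(1+\delta)(\sqrt{N+m}+\sqrt N).$$

*Proof.* On the convex set $\lambda_1>\dots>\lambda_N>0$, the negative logarithm of the density in Lemma 2.4(iii) has Hessian at least $\operatorname{diag}((m-1)/(2\lambda_i^2))$. The Brascamp-Lieb inequality [11] states that $\operatorname{Var}f\le\mathbb E[\nabla f'(\nabla^2V)^{-1}\nabla f]$ for a density $e^{-V}$ with $\nabla^2V$ positive definite. For $\sigma=\sqrt{\lambda_i}$ it gives $\operatorname{Var}\sigma\le\mathbb E\sigma^2/(2m-2)$, and hence $\operatorname{Var}\sigma\le(\mathbb E\sigma)^2/m$.

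By Gordon's theorem [12, Theorem 5.32], $\mathbb E\sigma$ lies between $\sqrt{N+m}-\sqrt N$ and $\sqrt{N+m}+\sqrt N$. Now apply Chebyshev's inequality for $i=1$ and $i=N$. ∎

The last lemma controls the effect of one elimination step on a Gram determinant.

**LEMMA 2.6.** *Let $R$ be an $(N,j)$-matrix of rank $j$, with first row $b'$ and remaining rows $\hat R$. With $a,g$ as in Lemma 2.4(i), put*

$$R_+=\hat R-gb'/\sqrt a,\qquad D=\det(R_+'R_+)/\det(R'R).$$

*If $s$ is a positive integer with $m\ge2s$ and $N\ge2(j+2s+1)$, then*

$$\mathbb ED^s\le e^{2s^2/N},\qquad \mathbb ED^{-s}\le e^{2s^2/N}\Big(\frac{N+m}{N-j-2s}\Big)^s.$$

*Proof.* Multiplying $R$ on the right by a nonsingular matrix does not change $D$. So assume that $R'R=I$ and $b'=(\gamma,0,\dots,0)$ with $0\le\gamma\le1$. The last $j-1$ columns of $R_+$ are then orthonormal. Projecting the first column on their orthogonal complement, which has dimension $f=N-j$, gives

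$$D=\big\|\sqrt{1-\gamma^2}\,e_1+\gamma\omega\zeta\big\|^2=(1-\gamma^2+\gamma^2\omega^2)(1+y\zeta_1).$$

Here $\omega^2$ is a ratio $\chi_f^2/\chi^2_{N+m}$ of independent variables, $\zeta$ is an independent uniform unit $f$-vector, and $y\in[0,1]$ depends only on $\gamma$ and $\omega$.

The functions $y\mapsto\mathbb E(1+y\zeta_1)^{\pm s}$ are even and convex on $[-1,1]$, so they are largest at $y=1$. Since $(1+\zeta_1)/2$ has the beta law with both parameters $(f-1)/2$,

$$\mathbb E(1+\zeta_1)^s=\prod_{i=0}^{s-1}\frac{f-1+2i}{f-1+i},\qquad \mathbb E(1+\zeta_1)^{-s}=\prod_{i=1}^s\frac{f-1-i}{f-1-2i}.$$

Every factor is at most $1+2s/N$. By convexity, $(1-\gamma^2+\gamma^2\omega^2)^{\pm s}\le1-\gamma^2+\gamma^2\omega^{\pm2s}$. The result now follows from

$$\mathbb E\omega^{2s}=\prod_{i=0}^{s-1}\frac{f+2i}{N+m-2s+2i}\le1,\qquad \mathbb E\omega^{-2s}=\prod_{i=0}^{s-1}\frac{N+m+2i}{f-2s+2i}\le\Big(\frac{N+m}{f-2s}\Big)^s.\quad∎$$

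## 3. THE LOWER BOUNDS

Three cases are treated, corresponding to (A), (B), and (C). In the first two, $U$ consists of the first $k$ columns of the identity, $J=\operatorname{diag}(I_p,-I_q)$, and $E=UJU'$. Estimates of the endpoints give an estimate $\hat r$ of the radius with no larger relative error, so it suffices to bound the error in $\hat r$. A method may be assumed to use exactly $T$ products.

### Case 1: Deterministic methods

**THEOREM 3.1.** *Let $n\ge k+2T$ and $x=\rho^{1+2T/k}$. Every deterministic method with $T$ products has error at least $x$ on some admissible $C$. If $k\le2$, the bound improves to*

$$\frac{2x}{1+x^2}=\operatorname{sech}\big[(T/k+\tfrac12)\ell\big].$$

*Proof.* Put $M=2I-UU'$. The matrix $C$ will be $M^{-1/2}HM^{-1/2}$, so the method may be regarded as multiplying $H$ by vectors $z_1,\dots,z_T$.

Set $F_0=U$. On receiving $z_i$, choose a unit $k$-vector $a_i$ of which $F_{i-1}'z_i$ is a multiple. Choose also a unit $n$-vector $g_i$ orthogonal to the columns of $U$, to $g_1,\dots,g_{i-1}$, and to $z_1,\dots,z_i$. Define

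$$f_i=F_{i-1}a_i,\qquad F_i=F_{i-1}+(g_i-f_i)a_i'.$$

Each $F_i$ has orthonormal columns in the span of $U,g_1,\dots,g_i$. With $F=F_T$,

$$\sum_i(f_if_i'-g_ig_i')=UU'-FF'.\tag{1}$$

For a scalar $\sigma$, let

$$H_\sigma=\tfrac12\sum_i\big[\kappa(f_i-g_i)(f_i-g_i)'+(f_i+g_i)(f_i+g_i)'\big]+\sigma FF'+2\Big(I-UU'-\sum_ig_ig_i'\Big).$$

By construction $F_i'z_i=0$. Induction on $j$ then shows that $f_j'z_i$, $g_j'z_i$, and $F_j'z_i$ vanish for $j>i$. Thus $H_\sigma z_i$ depends neither on $\sigma$ nor on later choices, and it can be returned as the answer to the $i$th request.

If the coefficients $\kappa$ and $\sigma$ in $H_\sigma$ are both replaced by 1, then (1) shows that the result is $M$. Hence $M\preceq H_\sigma\preceq\kappa M$ for $1\le\sigma\le\kappa$. The choices $\sigma=1$ and $\sigma=\kappa$ therefore give two admissible matrices that the method cannot distinguish.

Their radii are now computed. Define matrices $X$ and $Y$ with columns in the span of $U,g_1,\dots,g_T$ recursively by

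$$U'X=U'Y=I,\qquad g_i'X=\rho f_i'X,\qquad g_i'Y=\rho^{-1}f_i'Y.$$

Then $F'X=R$ and $F'Y=(R')^{-1}$, where

$$R=[I-(1-\rho)a_Ta_T']\cdots[I-(1-\rho)a_1a_1'],\qquad \|R\|\le1,\qquad\det R=\rho^T.$$

The $i$th term of the first sum in $H_\sigma$, including the factor $\frac12$, maps $X$ to $\sqrt\kappa(f_if_i'-g_ig_i')X$ and $Y$ to $-\sqrt\kappa(f_if_i'-g_ig_i')Y$. By (1),

$$H_\sigma X=\sqrt\kappa\,U+(\sigma-\sqrt\kappa)FR,\qquad H_\sigma Y=-\sqrt\kappa\,U+(\sigma+\sqrt\kappa)F(R')^{-1}.$$

With $\tau=(\sqrt\kappa-\sigma)/(\sqrt\kappa+\sigma)$, it follows that

$$H_\sigma(X+\tau YR'R)=\sqrt\kappa\,U(I-\tau R'R).\tag{2}$$

Since $MU=U$, we have $U'C^{-1}U=U'H_\sigma^{-1}U$. The two choices of $\sigma$ give $\tau=\pm\rho$. By (2), the corresponding matrices $S$ of Lemma 2.1 are $\sqrt\kappa\,\Phi^{-1}$ and $\sqrt\kappa\,\Phi$, where

$$\Phi=(I+\rho R'R)(I-\rho R'R)^{-1}\succeq I.$$

The eigenvalues of $\rho R'R$ have geometric mean $x$, and $\log[(1+e^y)/(1-e^y)]$ is convex for $y<0$. Hence $\det\Phi\ge\phi^k$, where $\phi=(1+x)/(1-x)$.

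Let $\mu_1,\dots,\mu_k$ be the eigenvalues of $J\Phi$. Then $r(\Phi)=\min|\mu_i|\ge1$ and $r(\Phi^{-1})=1/\max|\mu_i|$. The ratio of the two radii is thus $\min|\mu_i|\max|\mu_i|$. It is at least $(\det\Phi)^{1/k}\ge\phi$, and for $k\le2$ it equals $(\det\Phi)^{2/k}\ge\phi^2$.

A common estimate of two positive numbers with ratio $y\ge1$ has relative error at least $(y-1)/(y+1)$ for one of them. Taking $y=\phi$ and $y=\phi^2$ gives the two bounds. ∎

The construction also shows why singular $C$, which [1] permits, is excluded here. Take $k=1$ and choose $\sigma\le0$ so that $\tau R^2=1$. By (2), $C$ has a null vector that is not orthogonal to $U$, and by interlacing its other eigenvalues lie in $[1,\kappa]$. The finite endpoint is then zero, although the answers given to the method are unchanged.

### Case 2: Randomized methods

**THEOREM 3.2.** *There are absolute constants $c>0$ and $\Lambda_0$ with the following property. Put $L=\ell T/k$, let $\Lambda\ge\max(L,\Lambda_0)$ be an integer, and let $1/\Lambda\le\theta\le1/2$. For every randomized method with $T$ products there is an admissible $C$, of order $O(k\sqrt\kappa\,\Lambda^4)$, on which the error is at least*

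$$c\,k^{-2}\Lambda^{-6}e^{-L/(1-\theta)}$$

*with probability at least $\theta/200$.*

*Proof.* A random $C$ is constructed in which $S$ is hidden by the inverse of a Wishart matrix. After $T$ products, $S$ remains poorly determined on a subspace of dimension at least $\theta k$, and this is enough to leave the radius uncertain.

By averaging, it suffices to treat a deterministic method on this random input. The method is extended arbitrarily to inadmissible matrices. The constant $\Lambda_0$ is taken large enough for all the estimates below.

*Step 1: Parameters.* Put

$$\delta=1/\Lambda,\quad m=k\Lambda^4,\quad s=k\Lambda,\quad \ell_1=(1+7\delta)\ell,\quad N=\Big\lfloor\frac m{e^{\ell_1}-1}\Big\rfloor.$$

Since $\ell_1\le4$, the number $N$ lies between two constant multiples of $m/\ell$. As $N\log(1+m/N)$ increases with $N$,

$$\ell_1\le\log(1+m/N)\le\ell(1+O(\delta)),\qquad T/N=O(\delta^3),\qquad s/N=O(\ell\delta^3).\tag{3}$$

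Let $c_1\ge0$ be the absolute constant obtained in Step 4. With $\nu=m+2k+1$, put

$$d=\lceil\theta k\rceil,\qquad\beta=\frac{\delta^2m}{16},\qquad\mu=\exp\Big(-\frac{L+c_1}{1-\theta}\Big),\qquad\eta=\frac{4\beta\mu}{\nu^2}.$$

Then

$$\mu/(16\Lambda^6)\le k\eta\le1/4.\tag{4}$$

*Step 2: The law of $S$.* Let $h=3/2$ and $\Omega=\{S:\ \pm hJ\preceq S\preceq\frac74I\}$. Choose $S$ with density $\pi$ proportional to $\exp(-\operatorname{tr}(S-hI)/\eta)$ on $\Omega$ and zero elsewhere.

On $\Omega$, the diagonal entries of $S$ are at least $h$, and $h\le r(S)\le7/4$. For a unit vector $y$ and $z=Jy$, the inequalities $\pm hJ\preceq S$ give $h^2=(hy'Jz)^2\le(y'Sy)(z'Sz)$. Therefore $S\succeq\frac97I$.

The map $S\mapsto(1-\eta/k)S+(\eta/k)\frac74I$ takes $\Omega$ into itself. By concavity, every image has radius at least $h+\eta/(4k)$. The map raises the trace by at most $\eta/4$, and its Jacobian is at least $1-k\eta\ge3/4$. Hence

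$$\Pr\{r(S)\ge h+\eta/(4k)\}\ge\tfrac34e^{-1/4}>\tfrac12.\tag{5}$$

Moreover, $\Omega$ contains $\{hI\preceq S\preceq(h+k\eta)I\}$, on which the exponent in $\pi$ is at least $-k^2$. Comparing volumes and using (4) gives

$$(\sup\pi)\operatorname{vol}\{A:0\preceq A\preceq2I\}\le e^{k^2}\Big(\frac2{k\eta}\Big)^{k(k+1)/2}\le e^{3k^2\Lambda}.\tag{6}$$

*Step 3: The matrix $C$.* Let $W\sim\mathcal W(N,m)$ be independent of $S$. Let $B$ consist of the first $k$ columns of $I_N$, and put $w=(1-\delta)^3(\sqrt{N+m}-\sqrt N)^2$. Define

$$G=\beta B'W^{-1}B,\qquad A=S+G,\qquad C=\begin{bmatrix}A&\sqrt{\beta/w}\,B'\\ \sqrt{\beta/w}\,B&W/w\end{bmatrix}.\tag{7}$$

The Schur complement of $W/w$ is $S$, so the radius of the interval is $r(S)$.

For $0<y\le1$, the derivative of $\log\coth y$ with respect to $\log y$ is $-2y/\sinh2y\le-\frac12$. Since $\coth(\ell/4)=\sqrt\kappa$, (3) gives

$$\Big(\frac{\sqrt{N+m}+\sqrt N}{\sqrt{N+m}-\sqrt N}\Big)^2\le\coth^2\frac{\ell_1}4\le\frac\kappa{1+7\delta}\le\kappa\Big(\frac{1-\delta}{1+\delta}\Big)^3.$$

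Apply Lemma 2.5 to $W$. Apply it also, with $\frac12$ in place of $\delta$, to $(B'W^{-1}B)^{-1}\sim\mathcal W(k,m)$, whose least eigenvalue is then at least $m/16$. Except with probability $O(\delta^2)$,

$$(1-\delta)^{-1}I\preceq W/w\preceq\kappa(1+\delta)^{-1}I,\qquad\|G\|\le\delta^2.\tag{8}$$

Under (8), the cross term in the quadratic form of $C$ at $(y,z)$ has modulus at most

$$2(y'Gy)^{1/2}(z'Wz/w)^{1/2}\le\delta(y'y+z'Wz/w).$$

Also, the eigenvalues of $A\pm\delta I$ lie in $[1,2]$. Thus (8) implies that $C$ is admissible.

*Step 4: What the products reveal.* First let $A$ in (7) be any fixed symmetric matrix, known to the method. A product with $C$ then requires one product with $W$.

Inductively, after $i$ products $W$ is congruent, by a known matrix, to the direct sum of a known positive diagonal matrix and a matrix $W_i\sim\mathcal W(N-i,m)$ independent of everything revealed. Moreover,

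$$B'W^{-1}B=K_i+R_i'W_i^{-1}R_i,$$

where $K_i$ and $R_i$ are known, $K_0=0$, and $R_0=B$. Indeed, the next request requires one product with $W_i$. Rotate the requested vector onto the first axis, and reveal the $a$ and $g$ of Lemma 2.4(i). This answers the request, and block elimination gives $R_{i+1}=(R_i)_+$ in the rotated coordinates, as in Lemma 2.6.

Call $A$, together with all the revealed quantities, the *history*. It determines $\hat r$ and $P=R_T'R_T$. By (3),

$$\log\frac{N-i+m}{N-i-k-2s}\le\frac N{N-T}\log\Big(1+\frac mN\Big)+O(s/N)\le\ell(1+O(\delta)).$$

Apply Lemma 2.6 conditionally at each step, to each set of columns. Since $L\delta\le1$, every principal submatrix $\tilde P$ of $P$ satisfies

$$\mathbb E(\det\tilde P)^s\le e^{O(ks)},\qquad\text{while}\qquad\mathbb E(\det P)^{-s}\le e^{(L+O(1))ks}.$$

By Markov's inequality, except with probability $2^ke^{-5ks}\le e^{-4k^2\Lambda}$, all principal minors of $P$ are at most $e^{O(k)}$ and $\det P\ge e^{-(L+O(1))k}$.

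Let $\lambda_1\ge\dots\ge\lambda_k$ be the eigenvalues of $P$. The product $\lambda_1\cdots\lambda_{d-1}$ is at most the sum of the principal minors of order $d-1$. Outside the exceptional event, therefore,

$$\lambda_d^{\,k-d+1}\ge\lambda_d\cdots\lambda_k\ge e^{-(L+c_1)k}$$

for an absolute constant $c_1$. This argument does not involve $\eta$, so the definition of $c_1$ is not circular. Since $k-d+1\ge(1-\theta)k$, it follows that $\lambda_d\ge\mu$. Call a history *good* if $\lambda_d\ge\mu$.

In the actual construction, $A$ depends on $W$. The pair $(A,W)$ has density $\pi(A-G)$ with respect to the product of Lebesgue measure and $\mathcal W(N,m)$. Under (8), $0\preceq A\preceq2I$. Integrating the bound for fixed $A$ and using (6) gives

$$\Pr\{\text{the history is not good}\}\le O(\delta^2)+e^{3k^2\Lambda}e^{-4k^2\Lambda}\le\tfrac18.\tag{9}$$

*Step 5: The radius given a good history.* Write $G=\beta(K_T+P^{1/2}ZP^{1/2})$. Given the history, $S=A-G$ is an invertible affine function of $Z$. By Lemma 2.4(ii) and the joint density just described, the conditional density of $S$ is proportional to $\pi(S)\varphi(Z)$.

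Fix a good history, and let $\Pi$ be the orthogonal projector on $d$ leading eigenvectors of $P$. Condition further on the line through $S$ in the direction $\Pi$. Write $S=S_0+y\Pi$ with $y\ge0$, where $S_0$ is the lowest point of $\Omega$ on that line. Then $r(S_0)=h$, for otherwise $S_0\pm hJ$ would both be positive definite and $S_0$ could be lowered.

As $y$ decreases, $Z$ moves in the direction

$$Q=\beta^{-1}P^{-1/2}\Pi P^{-1/2}\succeq0,\qquad\operatorname{tr}Q\le d/(\beta\mu).$$

It therefore stays positive definite. Since $Z^{-2}-\nu Z^{-1}\succeq-\frac14\nu^2I$, the function $\log\varphi$ changes at the rate

$$\tfrac12\operatorname{tr}\big[(Z^{-2}-\nu Z^{-1})Q\big]\ge-\frac{\nu^2}8\operatorname{tr}Q\ge-\frac d{2\eta}.$$

Meanwhile $\log\pi$ increases at the rate $d/\eta$. Hence the conditional density of $y$, multiplied by $e^{dy/(2\eta)}$, is nonincreasing on $[0,\infty)$. It follows that $y\le\eta/(10k)$ with conditional probability at least $1-e^{-d/(20k)}\ge\theta/21$.

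Since $S_0\succeq\frac97I$, we have $S\preceq(1+7y/9)S_0$, and so $r(S)\le h+7y/6$. For good histories, therefore,

$$\Pr\{r(S)\le h+\eta/(8k)\mid\text{history}\}\ge\theta/21.\tag{10}$$

*Step 6: Conclusion.* Consider the event $\hat r\ge h+3\eta/(16k)$, which is determined by the history. If its probability is at most $1/4$, then (5) shows that $|\hat r-r(S)|\ge\eta/(16k)$ with probability at least $1/4$. Otherwise, (9) and (10) give the same inequality with probability at least $\theta/168$.

Discarding inadmissible $C$ removes probability $O(\delta^2)=O(\theta/\Lambda)$, which leaves at least $\theta/200$. Finally, $r(S)\le7/4$, and (4) gives the stated error. ∎

Take $\Lambda=\lceil\max(L,\Lambda_0)\rceil$ and $\theta=1/\Lambda$. Then $L/(1-\theta)\le L+2$, so the worst-case mean error is at least a constant multiple of

$$k^{-2}(L+2)^{-7}e^{-L}.$$

If that error is at most $\epsilon$, then either $L\ge\log(1/\epsilon)$ or $L\ge\log(1/(k^2\epsilon))-O(\log\log(1/\epsilon))$. This is the lower bound in (B).

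Suppose instead that error $\epsilon$ is required only with probability $2/3$. Taking medians over a constant number of runs reduces the failure probability below $1/400$. Theorem 3.2 with $\theta=1/2$ then shows that at least a constant multiple of $k\sqrt\kappa\log(1/(k^2\epsilon))$ products is needed, provided that $k^2\epsilon$ is below an absolute constant. The sharp leading constant is proved here only for mean error.

### Case 3: One endpoint

Apply Theorems 3.1 and 3.2 with no positive and $q$ negative eigenvalues, so that the radius is $\bar t$. Append a diagonal block $I_p$ to both $C$ and $E$. This gives the required inertia, leaves $\bar t$ unchanged, and provides no information. The lower bound in (C) follows.

## 4. COMPUTATION OF THE INTERVAL

Methods that match the three lower bounds are now described. Here $E=UJU'$ is arbitrary, as in Lemma 2.1.

**THEOREM 4.1.** *A deterministic method with $kj$ products attains error at most $\delta=\operatorname{sech}[(j+\frac12)\ell]$.*

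*Proof.* The matrices $U,CU,\dots,C^jU$ determine $U'C^iU$ for $i\le2j$, and hence $\tilde G=U'\psi_{2j+1}(C)U$. By Lemma 2.2,

$$(1-\delta)S^{-1}\preceq\tilde G\preceq(1+\delta)S^{-1}.$$

Thus $\tilde S=(1-\delta^2)\tilde G^{-1}$ lies between $(1-\delta)S$ and $(1+\delta)S$. Return the endpoints for $\tilde S+tJ$. ∎

Theorems 3.1 and 4.1 prove (A). The next method stops the solution of the $k$ systems early and recovers the remaining accuracy by a shifted and inverted Lanczos process.

**THEOREM 4.2.** *Let $k\ge8$ and $0<\delta\le1/4$. A randomized method with $(k/\ell)[\log(1/\delta)+O(1)]$ products attains mean error $O(\delta k^{-2}\log^6k)$.*

*Proof.* Choose coordinates in which $U$ consists of the first $k$ columns of the identity, and let $C_{22}$ be the trailing block of $C$. Take the least $j$ with $4\rho^{2j}\le\delta$. Compute $X=\psi_j(C)U$ and $CX$ with $kj$ products. Put $Y=X(U'X)^{-1}$ and $S_0=Y'CY$. Then

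$$S_0^{-1}\succeq2U'X-X'CX=S^{-1}-U'C^{-1}[I-C\psi_j(C)]^2U\succeq(1-\delta)S^{-1}.$$

Since $U'Y=I$, we also have $S=S_0-R'C_{22}^{-1}R$, where $R$ consists of the last $n-k$ rows of $CY$.

By Lemma 2.2 and rescaling, there is a polynomial $\psi$ of degree $O(\ell^{-1}\log k)$ with $1-k^{-2}\le y\psi(y)\le1$ on $[1,\kappa]$. Define, without forming them, $\Delta=R'\psi(C_{22})R$ and $S_1=S_0-\Delta$. Then

$$0\preceq\Delta\preceq\delta S_0,\qquad S\preceq S_1\preceq(1+2\delta k^{-2})S.$$

It suffices to estimate the right endpoint $t_1$ for $S_1+tJ$ when it is finite. The left endpoint is treated by changing the sign of $J$.

The right endpoint $t_0$ for $S_0+tJ$ is known, and $(1-\delta)t_0\le t_1\le t_0$. Put $\tau=(1-2\delta)t_0$ and

$$M=S_0+\tau J\succeq2\delta S_0\succeq2\Delta.$$

The largest eigenvalue of $(M-\Delta)^{-1}S_1$ is $\mu=t_1/(t_1-\tau)\ge1/(2\delta)$.

The eigenvalues of $D=M^{-1/2}\Delta M^{-1/2}$ lie in $[0,\frac12]$. Let $\chi$ be a Taylor polynomial of $(1-y)^{-1/2}$, of degree $O(\log k)$, with relative error at most $k^{-2}$ on that interval. The positive definite matrix

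$$H=\chi(D)M^{-1/2}S_1M^{-1/2}\chi(D)$$

has largest eigenvalue $\mu(1+O(k^{-2}))$. One product with $H$ costs $O(\ell^{-1}\log^2k)$ products with $C$.

Apply Lemma 2.3 with $\max(4,\lceil k/\log^2k\rceil)$ steps. At a cost of $O(k/\ell)$ products, this gives an estimate $\hat\mu$ of $\mu$ with mean relative error $O(k^{-2}\log^6k)$. Raise $\hat\mu$ to $1/(2\delta)$ if it is smaller, and return $\hat t=\tau\hat\mu/(\hat\mu-1)$. Then

$$\frac{|\hat t-t_1|}{t_1}=\frac{|\hat\mu-\mu|}{\mu(\hat\mu-1)}\le4\delta\,\frac{|\hat\mu-\mu|}\mu.\quad∎$$

Take $\delta$ to be the smaller of $1/4$ and a small constant multiple of $k^2\epsilon/\log^6k$. This gives the upper bound in (B) for $8\le k\le\epsilon^{-1/2}$. For $k<8$, Theorem 4.1 suffices.

The last method absorbs the positive part of $E$ into a preconditioner.

**THEOREM 4.3.** *For $q\ge1$ and any $p$, a deterministic method finds $\bar t$ with relative error at most $\epsilon$ using $(q/\ell)\log(1/\epsilon)+O_\kappa(q\log\log(1/\epsilon))$ products.*

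*Proof.* Write $E=E_+-VV'$, where $E_+\succeq0$, $V$ has $q$ columns, and $E_+V=0$. Scale $E$ so that $\|V\|=1$. Then $1\le\bar t\le\kappa$. For $\tau>0$ and an $(n,q)$-matrix $X$, define

$$A_\tau=C+\tau E_+,\qquad M_\tau=I+\tau E_+,\qquad X_\tau=A_\tau^{-1}V,\qquad\xi(X)=\|A_{\bar t}^{1/2}(X-X_{\bar t})\|.$$

Two operations are alternated.

The first improves $X$. It uses $qj$ products to form

$$X^+=X+\psi_j(M_\tau^{-1}A_\tau)M_\tau^{-1}(V-A_\tau X).$$

Since $M_\tau\preceq A_\tau\preceq\kappa M_\tau$, this multiplies $\|A_\tau^{1/2}(X-X_\tau)\|$ by at most $2\rho^j$. Suppose that $\bar t\le\tau\le(1+\sigma)\bar t$ with $\sigma\le1$. Then $A_{\bar t}\preceq A_\tau\preceq(1+\sigma)A_{\bar t}$, so $\xi(X_\tau)\le\sigma$ and

$$\xi(X^+)\le\sigma+3\rho^j(\xi(X)+\sigma).\tag{11}$$

The second improves $\tau$. It uses $q$ products to find

$$t(X)=\sup\{t:X'C(t)X\succeq0\}\ge\bar t.$$

Suppose that $\xi=\xi(X)\le1/(4\kappa)$. A unit null vector $x$ of $C(\bar t)$ equals $X_{\bar t}y$, where $y=\bar tV'x$ has norm at most $\kappa$. Put $z=Xy=x+e$. Then $e'e\le e'A_{\bar t}e\le\kappa^2\xi^2$, so $z'Cz\ge9/16$ and

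$$z'C(\bar t)z=e'C(\bar t)e\le\kappa^2\xi^2\le2\kappa^2\xi^2\,z'Cz.$$

Consequently,

$$t(X)\le\bar t/(1-2\kappa^2\xi^2)\le(1+3\kappa^2\xi^2)\bar t.\tag{12}$$

Let $\gamma=1/(12\kappa^2)$, and fix $j_0$ with $\rho^{j_0}\le1/5$. Suppose that $\xi(X)\le\gamma\rho^i$ and $i\le i_1\le2i$. By (12), $\tau=t(X)$ permits $\sigma=\gamma\rho^{2i}/4$. By (11), an update with $j=i_1-i+j_0$ then gives $\xi(X^+)\le\gamma\rho^{i_1}$.

To start, cover $[1,\kappa]$ by a geometric grid with ratio $1+\gamma\rho/2$. For each grid value $\tau$, update $X=0$, choosing $j$ so that $12\rho^j\le\gamma\rho$. Since $\xi(0)\le1$, (11) shows that one of the results has $\xi\le\gamma\rho$. By (12), the least of the resulting values $t(X)$ is at most $(1+\gamma\rho/2)\bar t$. One more such update of $X=0$, with this value as $\tau$, gives $\xi\le\gamma\rho$. The start costs $O_\kappa(q)$ products.

Now double $i$ repeatedly, stopping at $i^*=\lceil\ell^{-1}\log(1/\epsilon)\rceil$. The differences $i_1-i$ sum to less than $i^*$, and there are $O_\kappa(\log\log(1/\epsilon))$ stages. By (12), the final $t(X)$ has relative error at most $\rho^{2i^*}\le\epsilon$. ∎

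This completes the proof of (C). Table 1 collects the leading terms for the three choices of $E$ in [1] and for general inertia.

**TABLE 1.** NUMBER OF PRODUCTS, IN UNITS OF $\ell^{-1}\log(1/\epsilon)$ᵃ

| $E$ | $\underline t$ alone | $\bar t$ alone | Whole interval |
|---|---|---|---|
| $uu'$ | 1 | 0 | 1 |
| $uu'+vv'$ | 2 | 0 | 2 |
| $uu'-vv'$ | 1 | 1 | 2 |
| $p$ positive, $q$ negative eigenvalues | $p$ | $q$ | $p+q$ |

ᵃ Limit as $\epsilon\to0$ with $\kappa$, $p$, and $q$ fixed, for both deterministic and randomized methods. A zero corresponds to an infinite endpoint.
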